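# On the worst-case loss of receding-horizon LQR with terminal penalties that satisfy the Riccati inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Receding-horizon control of a time-varying linear-quadratic regulator (LQR) problem is considered, with terminal penalties that dominate the positive definite optimal cost-to-go and satisfy the usual Riccati inequality. The worst-case relative infinite-horizon loss is determined exactly, for every state dimension $n$, in terms of bounds on the eigenvalues of the penalty relative to the cost-to-go. No other property of the problem data is involved, and time-invariant examples approach the worst case. For penalties with relative error at most $\varepsilon$, the worst relative loss is $(2n-1)^2\varepsilon^2+O(\varepsilon^3)$ for fixed $n$, and it tends to $\varepsilon$ as $n\to\infty$. For penalties within Riemannian distance $\eta\le1$, it is $\min\{\eta,n^{3/2}\eta^2\}$ up to absolute constants.

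## I. Introduction

The setting is the LQR problem

$$\min_u\ \sum_{t=0}^\infty x_t'Q_tx_t+u_t'R_tu_t,\qquad x_{t+1}=A_tx_t+B_tu_t,\quad x_0=\xi\in\mathbb R^n, \tag{1}$$

with $Q_t\succeq0$ and $R_t\succ0$. The optimal cost-to-go matrices $P_t$, assumed finite and positive definite, satisfy a Riccati recursion $P_t=\mathcal R_t(P_{t+1})$. They depend on all future data, so a receding-horizon policy replaces them by terminal penalty matrices $X_t$. The standard design requirement is

$$X_t\succeq\mathcal R_t(X_{t+1}),\qquad X_t\succeq P_t. \tag{2}$$

Let $J(\xi)$ be the closed-loop cost, and $\beta(\xi):=J(\xi)-\xi'P_0\xi$ the performance loss. Sun and Cantoni [1, Thm. 3] show that if (2) holds, and $X_t$ stays within Riemannian distance $\eta$ of $P_t$, then $\beta(\xi)$ is at most a data-dependent multiple of $(e^\eta-1)|\xi|^2$.

The question studied here is how much loss such hypotheses actually permit. It has a closed-form answer. Suppose that (2) holds, and that the $i$-th largest eigenvalue of $P_t^{-1}X_t$ never exceeds $\cosh^2\theta_i$, where $\theta_1\ge\dots\ge\theta_n\ge0$. Then the supremum of $\beta(\xi)/J(\xi)$ over all problems, penalties and initial states is

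$$\kappa(\theta):=\tanh^2(\theta_1)\,\tanh^2(\theta_1+2\theta_2+\dots+2\theta_n). \tag{3}$$

Thus, the loss is of second order in the penalty error, uniformly over all data of a given dimension. On the other hand, the second-order regime shrinks with the dimension. A penalty accurate to $1\%$ raises the cost by less than $0.01\%$ when $n=1$, but it can raise it by $0.91\%$ when $n=10$.

The first-order estimate $J(\xi)\le\xi'\mathcal R_0(X_1)\xi$ is a classical consequence of (2); see [2] for the underlying monotonicity theory, and [3] for related nonlinear estimates. Second-order estimates come from viewing the policy as a Newton step [4], [5]. The closest is [6, Lem. 9, Prop. 10], which treats time-invariant problems under (2), with a constant that depends on the plant. The estimates in [7], which allows model error, and [8], which allows time-varying costs, also have data-dependent constants. Exact worst cases are obtained in [9] for several finite-horizon quantities, over norm-bounded plants of unrestricted dimension. By comparison, (3) is an exact worst case for the infinite-horizon closed-loop cost in each dimension, and it requires no norm bounds, controllability margins or decay rates. It appears to be new even for time-invariant problems.

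The upper bound is proved with a storage function built from a scalar function that is matrix monotone, in Loewner's sense [10], only to the extent needed in dimension $n$. This function comes from a polynomial identity of the Bernstein–Szegő type. The lower bound uses widely separated time scales. That device is borrowed from the standard examples showing that the twice-the-sum bound on the $H_\infty$ norm by Hankel singular values is tight [11, Ch. 7].

Preliminaries follow below, and the policy is defined in Section II. The upper bound is proved in Section III, and its tightness in Section IV. Consequences for penalty accuracy and horizon length are drawn in Section V, and Section VI concludes.

### A. Preliminaries

*Notation.* A prime denotes transposition, and a dot the derivative of a scalar function. The sets of positive semi-definite and positive definite $n\times n$ matrices are $\mathbb S_+^n$ and $\mathbb S_{++}^n$. Real eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$. The Riemannian distance between $X,P\in\mathbb S_{++}^n$ is $\delta(X,P):=(\sum_i\log^2\lambda_i(P^{-1}X))^{1/2}$. Also, $\mathbb N:=\{1,2,\dots\}$ and $\mathbb N_0:=\mathbb N\cup\{0\}$. Throughout, $\theta_1\ge\dots\ge\theta_n\ge0$, and

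$$\gamma_i:=\cosh^2\theta_i,\qquad \psi:=\theta_1+2\sum_{i=2}^n\theta_i .$$

**Definition 1.** The *Loewner matrix* of a continuously differentiable function $h$ at $(z_1,\dots,z_n)$ has entries $(h(z_i)-h(z_j))/(z_i-z_j)$, read as $\dot h(z_i)$ when $z_i=z_j$.

Let $Z=U\,\mathrm{diag}(z_i)\,U'$ with $U$ orthogonal. The derivative of $Z\mapsto h(Z)$ in a symmetric direction $E$ is $U(\Lambda\circ U'EU)U'$, where $\Lambda$ is the Loewner matrix and $\circ$ is the entrywise product [10, Thm. V.3.3]. The Schur product theorem then gives the following.

**Lemma 1.** *If the Loewner matrix of $h$ at the eigenvalues of $Z$ is positive semi-definite, then so is the derivative of $h(Z)$ in any direction $E\in\mathbb S^n_+$.*

The next lemma is proved in the Appendix.

**Lemma 2.** *Suppose $\theta_n>0$. There exist $c>0$, and $w_k>0$, $p_k\in(0,1)$ for $k=1,\dots,n-1$, such that*

$$h(z):=z-z(z-1)\Big(c-\sum_{k=1}^{n-1}\frac{w_k}{z-p_k}\Big) \tag{4}$$

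*satisfies $h(\gamma_1)=1/(1-\kappa(\theta))$, and has a positive semi-definite Loewner matrix at every point of $[1,\gamma_1]\times\dots\times[1,\gamma_n]$. In particular, $h$ is non-decreasing on $[1,\gamma_1]$.*

## II. The receding-horizon policy

With $G_t:=B_tR_t^{-1}B_t'$, the Riccati operator is

$$\mathcal R_t(X):=Q_t+A_t'(X^{-1}+G_t)^{-1}A_t,\qquad X\in\mathbb S^n_{++}.$$

It is order preserving, and $\mathcal R_t(\gamma X)\preceq\gamma\mathcal R_t(X)$ for $\gamma\ge1$.

**Assumption 1.** For every $t\in\mathbb N_0$, the optimal cost-to-go from state $\chi$ at time $t$ is $\chi'P_t\chi$, with $P_t\in\mathbb S^n_{++}$.

Dynamic programming then gives $P_t=\mathcal R_t(P_{t+1})$. Assumption 1 holds for the lifted problems of [1]. It does not require bounded data, non-singular $A_t$, or controllability.

Given $T\in\mathbb N$, the $T$-step policy minimizes at time $t$ the sum of the next $T$ stage costs and $x_{t+T}'X_{t+T}x_{t+T}$, and applies the first input. Define

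$$\hat X_t:=\mathcal R_t\circ\dots\circ\mathcal R_{t+T-2}(X_{t+T-1}),$$

with $\hat X_t=X_t$ for $T=1$. The closed loop is then

$$y_t=(\hat X_{t+1}^{-1}+G_t)^{-1}A_tx_t,\qquad u_t=-R_t^{-1}B_t'y_t,\qquad x_{t+1}=\hat X_{t+1}^{-1}y_t. \tag{5}$$

**Definition 2.** The sequence $(X_t)_{t\in\mathbb N}$ is *$\theta$-admissible* if, for all $t\in\mathbb N$, (2) holds and $\lambda_i(P_t^{-1}X_t)\le\gamma_i$ for $i=1,\dots,n$.

**Remark 1.** Under (2), order preservation gives $P_t\preceq\mathcal R_t(\hat X_{t+1})\preceq\hat X_t\preceq X_t$. So by Weyl's inequalities, $(\hat X_t)_{t\in\mathbb N}$ is $\theta$-admissible whenever $(X_t)_{t\in\mathbb N}$ is.

**Remark 2.** Without the first inequality in (2), an arbitrarily small relative error can destabilize. Take $n=2$, $T=1$, $G=\mathrm{diag}(1,0)$, and any $X\succeq I$ with $X_{12}\ne0$. The matrix $(I+GX)(I+GX)'-(I+G)$ has $(2,2)$ entry zero and $(1,2)$ entry $X_{12}$, so it is indefinite. Hence, $M:=(I+GX)^{-1}(I+G)^{1/2}$ has norm greater than one. Choose an orthogonal $O$ with $MO\in\mathbb S^2_{++}$, and set $Q=qI$ and $A=\sqrt{1-q}\,(I+G)^{1/2}O$. Then $P=I$, while the closed-loop matrix $\sqrt{1-q}\,MO$ is unstable for small $q>0$.

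## III. A data-independent bound on performance loss

Suppose $\theta_n>0$, and let $h$ be as in Lemma 2. For $0\prec P\preceq X$, define

$$H(P,X):=P^{1/2}h(P^{-1/2}XP^{-1/2})P^{1/2}=P\,h(P^{-1}X).$$

This map is continuous, and for non-singular $M$,

$$H(M'PM,M'XM)=M'H(P,X)M. \tag{6}$$

The three parts of the next lemma deal with the slack in (2), the state cost, and the input cost, respectively.

**Lemma 3.** *Let $0\prec P\preceq X$, and $Q,G\in\mathbb S^n_+$.*

*(i) If $P\preceq Y\preceq X$, and $\lambda_i(P^{-1}X)\le\gamma_i$ for all $i$, then $P\preceq H(P,Y)\preceq H(P,X)$.*

*(ii) $H(P,X)+Q\preceq H(P+Q,X+Q)$.*

*(iii) With $\bar P:=(P^{-1}+G)^{-1}$ and $\bar X:=(X^{-1}+G)^{-1}$,*

$$G+X^{-1}H(P,X)X^{-1}\preceq\bar X^{-1}H(\bar P,\bar X)\bar X^{-1}.$$

*Proof.* For (i), take $P=I$ by (6). On the segments from $I$ to $Y$, and from $Y$ to $X$, the $i$-th eigenvalue stays in $[1,\gamma_i]$. By Lemmas 1 and 2, $h$ is non-decreasing along both segments. Since $h(I)=I$, the claim follows.

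For (ii) and (iii), it suffices by continuity to treat $X\succ P$. Let $E:=X-P$ and $N:=P^{-1}-X^{-1}$. Then

$$H(P,X)-X=-c(E+EP^{-1}E)+\sum_kw_k\Big(E+p_k\big(P^{-1}+(1-p_k)E^{-1}\big)^{-1}\Big), \tag{7}$$

$$X^{-1}H(P,X)X^{-1}-X^{-1}=-cN+\sum_kw_k\big(X+(1-p_k)N^{-1}\big)^{-1}. \tag{8}$$

Indeed, the two sides of each identity transform alike under congruence. So it is enough to check them for $P=I$ and diagonal $X$, where both reduce to (4).

Adding $Q$ to $P$ and $X$ leaves $E$ unchanged and decreases $P^{-1}$. The right side of (7) therefore increases, which is (ii). Replacing $(P,X)$ by $(\bar P,\bar X)$ leaves $N$ unchanged and decreases $X$. The right side of (8) therefore increases, which is (iii). ∎

**Theorem 1.** *Under Assumption 1, let $(X_t)_{t\in\mathbb N}$ be $\theta$-admissible. For every $T\in\mathbb N$ and $\xi\in\mathbb R^n$, the policy (5) satisfies*

$$J(\xi)\le\frac{\xi'P_0\xi}{1-\kappa(\theta)},\qquad\text{and thus,}\qquad\beta(\xi)\le\kappa(\theta)J(\xi).$$

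*Proof.* Admissibility is preserved when $\theta$ is enlarged, and $\kappa$ is continuous. So it can be assumed that $\theta_n>0$. Define

$$W_t:=H(P_t,\mathcal R_t(\hat X_{t+1})),\qquad t\in\mathbb N_0.$$

By Remark 1 and Lemma 3(i), $0\preceq W_{t+1}\preceq H(P_{t+1},\hat X_{t+1})$.

Fix $t$, and let $\bar P:=(P_{t+1}^{-1}+G_t)^{-1}$ and $\bar X:=(\hat X_{t+1}^{-1}+G_t)^{-1}$. From (5) and Lemma 3(iii),

$$\begin{aligned}u_t'R_tu_t+x_{t+1}'W_{t+1}x_{t+1}&\le y_t'\big(G_t+\hat X_{t+1}^{-1}H(P_{t+1},\hat X_{t+1})\hat X_{t+1}^{-1}\big)y_t\\&\le x_t'A_t'H(\bar P,\bar X)A_tx_t.\end{aligned}$$

For every non-singular $A$, (6) and Lemma 3(ii) give

$$Q_t+A'H(\bar P,\bar X)A\preceq H(Q_t+A'\bar PA,\ Q_t+A'\bar XA).$$

Since $Q_t+A_t'\bar PA_t=P_t\succ0$, this inequality extends by continuity to $A=A_t$, where the right side is $W_t$. Therefore,

$$x_t'Q_tx_t+u_t'R_tu_t\le x_t'W_tx_t-x_{t+1}'W_{t+1}x_{t+1},$$

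and summation yields $J(\xi)\le\xi'W_0\xi$.

Finally, $P_0\preceq\mathcal R_0(\hat X_1)\preceq\mathcal R_0(\gamma_1P_1)\preceq\gamma_1P_0$. As $h$ is non-decreasing on $[1,\gamma_1]$, it follows that $W_0\preceq h(\gamma_1)P_0=P_0/(1-\kappa(\theta))$. ∎

## IV. Tightness of the bound

**Theorem 2.** *Let $n,T\in\mathbb N$, $\theta$, and $\kappa_0<\kappa(\theta)$ be given. There exist time-invariant data satisfying Assumption 1, a constant $\theta$-admissible penalty $X$, and $\xi\ne0$, such that the policy (5) has $\beta(\xi)>\kappa_0J(\xi)$. The data can be chosen with $A$ non-singular, $Q\succ0$, and either a single input or a square non-singular $B$.*

With the second choice, the problem satisfies all assumptions of [1], and coincides with its own one-step lifting.

*Proof.* An auxiliary problem with $Q=0$ is analyzed first, and then perturbed.

*Step 1: The auxiliary problem.* For small $\epsilon>0$, let

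$$b_i:=\epsilon^{\,n+1-i},\qquad a_i:=\sqrt{1+b_i^2},\qquad A:=\mathrm{diag}(a_i),\qquad \Pi_{ij}:=\frac{b_ib_j}{a_ia_j-1}.$$

Then $A\Pi A=\Pi+bb'$. Since $a_ia_j-1\sim(b_i^2+b_j^2)/2$, also $\Pi\to I$ as $\epsilon\to0$.

Let $\mathcal R^0(X):=A(X^{-1}+bb')^{-1}A$ be the Riccati operator for the data $(A,b,0,1)$. For diagonal $D$, put $Y(D):=\Pi-D\Pi D$. Whenever $Y(D)\succ0$,

$$\mathcal R^0(Y(D)^{-1})=Y(A^{-1}D)^{-1},\qquad Y(A^{-1}D)-Y(D)=DA^{-1}bb'A^{-1}D\succeq0. \tag{9}$$

Set

$$\tau_i:=(-1)^{n-i}\tanh\theta_i,\qquad D_0:=\mathrm{diag}(\tau_i),\qquad P:=\Pi^{-1},\qquad X:=Y(A^{T-1}D_0)^{-1}.$$

As $\epsilon\to0$, $P\to I$ and $X\to\mathrm{diag}(\gamma_i)$. For small $\epsilon$, it follows from (9) that

$$\mathcal R^0(P)=P\preceq X,\qquad \mathcal R^0(X)\preceq X,\qquad \hat X=Y(D_0)^{-1}.$$

*Step 2: The feedback gain.* Write $(\hat Xb)_j=k_jb_j$. The equation $Y(D_0)\hat Xb=b$ reads

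$$\sum_j(1-\tau_i\tau_j)\frac{b_j^2}{a_ia_j-1}\,k_j=1,\qquad i=1,\dots,n.$$

The fraction tends to $0$, $1$, or $2$, according as $j<i$, $j=i$, or $j>i$. So $k$ converges to the solution $k^*$ of the non-singular triangular system

$$(1-\tau_i^2)k_i^*=\Big(1-2\sum_{j>i}k_j^*\Big)+\tau_i\Big(2\sum_{j>i}\tau_jk_j^*\Big). \tag{10}$$

Let $\sigma_i:=2\sum_{j\ge i}\theta_j$, with $\sigma_{n+1}=0$. The solution is

$$k_i^*=(-1)^{n-i}\cosh\theta_i\,\cosh(\theta_i+\sigma_{i+1}).$$

To verify this, note that these values satisfy

$$2k_i^*=(-1)^{n-i}(\cosh\sigma_i+\cosh\sigma_{i+1}),\qquad 2\tau_ik_i^*=\sinh\sigma_i-\sinh\sigma_{i+1}.$$

The two brackets in (10) therefore telescope to $(-1)^{n-i}\cosh\sigma_{i+1}$ and $\sinh\sigma_{i+1}$, and (10) becomes the addition formula for $\cosh$.

*Step 3: A slow closed-loop mode.* For $s>0$, let $\mu:=1-sb_1^2/2$ and $\xi:=(A-\mu I)^{-1}b$. Then $x_t=\mu^t\xi$, $u_t=-\mu^t$ is a trajectory of the plant. The closed loop (5) is characterized by $u_t=-b'\hat Xx_{t+1}$, so this is the closed-loop trajectory if $\mu b'\hat X\xi=1$. For fixed $s$, as $\epsilon\to0$,

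$$\mu b'\hat X\xi-1=\mu\sum_j\frac{k_jb_j^2}{a_j-\mu}-1\ \to\ \frac{2k_1^*}{1+s}+2\sum_{j>1}k_j^*-1=(-1)^{n-1}\frac{\cosh\sigma_1-s\cosh\sigma_2}{1+s}.$$

The limit changes sign at

$$s_*:=\frac{\cosh\sigma_1}{\cosh\sigma_2}=\frac{\cosh(\psi+\theta_1)}{\cosh(\psi-\theta_1)}.$$

By the intermediate value theorem, $\mu b'\hat X\xi=1$ has solutions $s=s_\epsilon\to s_*$. For these, $J(\xi)=1/(1-\mu^2)$, so $b_1^2J(\xi)\to1/s_*$. Also, $b_1\xi\to(2/(1+s_*),0,\dots,0)'$. Hence,

$$1-\frac{\xi'P\xi}{J(\xi)}\ \to\ \Big(\frac{s_*-1}{s_*+1}\Big)^2=\tanh^2\theta_1\tanh^2\psi=\kappa(\theta). \tag{11}$$

*Step 4: The eigenvalue bounds.* Choose $\zeta\in(0,1)$ with $\kappa(\zeta\theta)>\kappa_0$, and carry out Steps 1–3 with $\zeta\theta$ in place of $\theta$. For small $\epsilon$, the left side of (11) exceeds $\kappa_0$, and $\lambda_i(P^{-1}X)<\gamma_i$ whenever $\theta_i>0$. The remaining eigenvalues equal one, because the rank of $P^{-1}-X^{-1}$ is the number of non-zero $\theta_i$. Fix such an $\epsilon$, with the corresponding $P$, $X$ and $\xi$.

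*Step 5: Perturbation.* For $q\in(0,1)$, take $Q=qP$, $R=I$, and either of the plants

$$\big(\sqrt{1-q}\,A,\ b\big)\qquad\text{or}\qquad\Big(A,\ \Big(\frac{bb'+q\Pi}{1-q}\Big)^{1/2}\Big).$$

The corresponding Riccati operator satisfies

$$\mathcal R(Y(D)^{-1})=qP+(1-q)\,Y(rA^{-1}D)^{-1},$$

with $r=1$ for the first plant, and $r=\sqrt{1-q}$ for the second. In both cases, $\mathcal R(P)=P$, and

$$\mathcal R(X)\preceq qP+(1-q)\mathcal R^0(X)\preceq X.$$

Since $Q\succ0$, every finite-cost trajectory tends to zero, and completion of squares shows that $P$ is the optimal cost matrix. So Assumption 1 holds, and $X$ is $\theta$-admissible.

As $q\to0$, each closed-loop stage cost converges to that of the auxiliary problem. By Fatou's lemma, the limit inferior of the closed-loop cost is at least the auxiliary cost. Since $\xi'P\xi$ does not depend on $q$, the claim holds for small $q$. ∎

## V. Penalty accuracy and horizon length

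Theorems 1 and 2 are now specialized to two common measures of accuracy. In the first two corollaries, $T\in\mathbb N$ is fixed but arbitrary. Suprema are over all $n$-dimensional problems satisfying Assumption 1, all penalties satisfying (2) and the stated accuracy for $t\in\mathbb N$, and all $\xi\neq0$.

**Corollary 1.** *Let $\varepsilon>0$. Subject to $X_t\preceq(1+\varepsilon)P_t$,*

$$\sup\frac{\beta(\xi)}{\xi'P_0\xi}=\varepsilon\Big(1-\frac{1+\varepsilon}{\mathsf T_n(1+2\varepsilon)\,\mathsf T_{n-1}(1+2\varepsilon)}\Big), \tag{12}$$

*where $\mathsf T_j$ is the Chebyshev polynomial of degree $j$. This is at most $\min\{\varepsilon,(2n-1)^2\varepsilon^2\}$. It equals $(2n-1)^2\varepsilon^2+O(\varepsilon^3)$ for fixed $n$, and tends to $\varepsilon$ as $n\to\infty$.*

*Proof.* Take every $\theta_i$ equal to $\vartheta$, where $\sinh^2\vartheta=\varepsilon$, so that $\psi=(2n-1)\vartheta$. By Theorems 1 and 2, the supremum is

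$$\frac{\kappa(\theta)}{1-\kappa(\theta)}=\varepsilon\,\frac{\sinh^2\psi}{\sinh^2\psi+\cosh^2\vartheta}.$$

The denominator equals $\cosh(2n\vartheta)\cosh(2(n-1)\vartheta)$, and $\cosh2\vartheta=1+2\varepsilon$. This gives (12). The last fraction is at most one, and at most $\psi^2\le(2n-1)^2\varepsilon$. Both limits can be read from the same expression. ∎

**Remark 3.** The cost matrices of a linear state-feedback policy satisfy (2) when they are finite. So (12) with $T=1$ bounds the relative error after one step of Hewer's policy iteration [4], started from relative error $\varepsilon$. It is also the exact worst case for that step. Indeed, in the example with square $B$, let $u=-Kx$ be the policy (5). Then the gain $K+(I+B'XB)^{-1/2}(X-\mathcal R(X))^{1/2}$ is stabilizing, with cost matrix $X$.

**Corollary 2.** *Let $\eta>0$, and let $\kappa_n(\eta)$ be the supremum of $\beta(\xi)/J(\xi)$ subject to $\delta(X_t,P_t)\le\eta$. Then*

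$$\frac15\le\frac{\kappa_n(\eta)}{\min\{1,\eta\}\,\min\{1,n^{3/2}\eta\}}\le8,\qquad \sup_n\kappa_n(\eta)=1-e^{-\eta}.$$

*Proof.* The distance bound implies $\log\lambda_i(P_t^{-1}X_t)\le\eta/\sqrt i$. So Theorem 1 applies with $\tanh^2\theta_i=1-e^{-\eta/\sqrt i}\le\eta/\sqrt i$. By subadditivity of $\tanh$,

$$\tanh\psi\le2\sqrt\eta\sum_{i=1}^ni^{-1/4}\le\tfrac83n^{3/4}\sqrt\eta .$$

Hence, $\kappa_n(\eta)\le(1-e^{-\eta})\min\{1,8n^{3/2}\eta\}$, which gives both upper bounds.

Conversely, for $q\in(0,\frac12]$, set $\log\gamma_1=\eta\sqrt{1-q}$, and $\log\gamma_i=\eta\sqrt{q/n}$ for $i\ge2$. Every $\theta$-admissible penalty then satisfies the distance bound. Since $\theta_i^2\ge\log\gamma_i$, it follows that $\psi^2\ge\sqrt q\,n^{3/2}\eta$. By Theorem 2,

$$\kappa_n(\eta)\ge\big(1-e^{-\eta\sqrt{1-q}}\big)\tanh^2\big(q^{1/4}n^{3/4}\sqrt\eta\big).$$

Letting $n\to\infty$, and then $q\to0$, gives the supremum over $n$. For the remaining bound, take $q=\frac12$, use concavity of $1-e^{-y}$ and $\tanh y$, and note that $(1-e^{-1/\sqrt2})\tanh^2(2^{-1/4})>\frac15$. ∎

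Under the hypotheses of [1, Thm. 3], the best relative bound valid in all dimensions is therefore $\beta(\xi)\le(e^\eta-1)\,\xi'P_0\xi$. So the factor $e^\eta-1$ found there cannot be improved uniformly in $n$, although it is of the wrong order for each fixed $n$ as $\eta\to0$.

Finally, let (1) be a lifted problem satisfying [1, Assumptions 1–4], with the penalty proposed in that paper:

$$X_t=Q_t+A_t'(B_tB_t')^{-1}B_tR_tB_t'(B_tB_t')^{-1}A_t. \tag{13}$$

Using the contraction results of [12], [13], it is shown in [1, Lem. 10 and proof of Thm. 4] that $(\hat X_t)_{t\in\mathbb N}$ satisfies (2), and that $\delta(\hat X_t,P_t)\le\rho^{T-1}\bar\delta$. Here $\rho\in(0,1)$ is the uniform contraction rate given there, and $\bar\delta:=\sqrt n\log\sup_t(\|X_t\|_2/\lambda_n(P_t))$.

**Corollary 3.** *In this setting, given $\bar\kappa\in(0,1)$, the $T$-step policy satisfies $\beta(\xi)\le\bar\kappa J(\xi)$ for all $\xi$, provided*

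$$T\ge1+\frac{\log(8n^{3/2}\bar\delta^2/\bar\kappa)}{2\log(1/\rho)}.$$

*Proof.* The policy is the one-step policy for the penalties $\hat X_t$. By Corollary 2, $\beta(\xi)\le8n^{3/2}\rho^{2(T-1)}\bar\delta^2J(\xi)$. ∎

As the tolerance tends to zero, this horizon is asymptotically half of that in [1, Cor. 1]. The doubled exponent is familiar from time-invariant problems [6]. Here it holds for time-varying data, which enter only through $n$, $\rho$ and $\bar\delta$.

## VI. Conclusion

For terminal penalties satisfying (2), the worst-case relative loss of receding-horizon LQR is given by (3). Time variation does not enlarge it, and a single input suffices to approach it. The loss is guaranteed to be much smaller than a small relative penalty error $\varepsilon$ precisely when $n^2\varepsilon$ is small. Tightness refers to the whole class of admissible penalties, and the examples have widely separated time scales. Smaller bounds may hold for the particular penalty (13), or for plants with a limited spread of time scales. Neither case is settled here.

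## Appendix

*Proof of Lemma 2.* Write $C:=\cosh\psi$, $S:=\sinh\psi$, and $\omega(z):=\prod_{i=1}^n(z-\gamma_i)$. Sums and products over $k$ run from $1$ to $n-1$, and are empty for $n=1$.

*Step 1: A polynomial identity.* For $\varphi\in[0,\pi/2]$, let $z=\cos^2\varphi$, and define

$$F(\varphi):=\cosh(\psi-\mathrm i\varphi)\,\sinh(\theta_1+\mathrm i\varphi)\prod_{j=2}^n\sinh^2(\theta_j+\mathrm i\varphi).$$

The factor $\sinh(\theta_j+\mathrm i\varphi)=\sinh\theta_j\cos\varphi+\mathrm i\cosh\theta_j\sin\varphi$ has squared modulus $\gamma_j-z$. The factor $\cosh(\psi-\mathrm i\varphi)=C\cos\varphi-\mathrm iS\sin\varphi$ has squared modulus $z+S^2$. In particular, $F$ does not vanish.

Using $(\mathrm i\sin\varphi)^2=z-1$, the product of the $2n-1$ hyperbolic sines can be written as $e_0(z)\cos\varphi+\mathrm i\,e_1(z)\sin\varphi$, with real polynomials $e_0,e_1$ of degree $n-1$. Their leading coefficients have sum $e^\psi$ and difference $-e^{-\psi}$, as is seen by substituting $(1,\pm1)$ for $(\cos\varphi,\mathrm i\sin\varphi)$ in the product. So these coefficients are $S$ and $C$, respectively. It follows that

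$$F=\tilde g(z)+\mathrm if(z)\sin\varphi\cos\varphi,\qquad \tilde g:=Cze_0+S(1-z)e_1,\qquad f:=Ce_1-Se_0,$$

where $f$ is monic of degree $n-1$, and $\deg\tilde g\le n-1$. Computing $|F|^2$ in two ways gives

$$z(z-1)f(z)^2-\tilde g(z)^2=\frac{(z+S^2)\,\omega(z)^2}{z-\gamma_1}. \tag{14}$$

*Step 2: Zeros and signs.* As $\varphi$ goes from $0$ to $\pi/2$, the argument of each hyperbolic sine goes from $0$ to $\pi/2$, and that of the hyperbolic cosine from $0$ to $-\pi/2$. So the continuous argument of $F$ goes from $0$ to $(n-1)\pi$, and takes each value $(k-\frac12)\pi$. This gives $n-1$ distinct zeros $p_k\in(0,1)$ of $\tilde g$. Since $\tilde g(1)=F(0)>0$,

$$\tilde g=\alpha g,\qquad g(z):=\prod_k(z-p_k),\qquad\alpha>0.$$

Define $\nu_k:=f(p_k)/\dot g(p_k)$, which is non-zero because $F$ does not vanish. Then

$$\frac{f(z)}{g(z)}=1+\sum_k\frac{\nu_k}{z-p_k}. \tag{15}$$

As $\tilde g$ has no other zeros, each value $(k-\frac12)\pi$ is taken only once. The derivative of the argument is therefore non-negative there. At such a point, this derivative equals $-(\mathrm d\,\mathrm{Re}F/\mathrm d\varphi)/\mathrm{Im}F=2\alpha/\nu_k$. Hence, $\nu_k>0$.

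The definitions of $\tilde g$ and $f$ also give $\tilde g(-S^2)=SCf(-S^2)$. So by (15),

$$\phi:=1-\sum_k\frac{\nu_k}{p_k+S^2}=\frac{f(-S^2)}{g(-S^2)}=\frac{\alpha}{SC}>0.$$

*Step 3: The parameters.* Set

$$L:=\gamma_1+S^2,\qquad c:=\frac1{L\phi},\qquad w_k:=c\,\nu_k\frac{\gamma_1-p_k}{p_k+S^2}.$$

All of these are positive. At $z=\gamma_1$, the bracket in (4) equals $c\phi=1/L$. Therefore,

$$h(\gamma_1)=\gamma_1-\frac{\gamma_1(\gamma_1-1)}{L}=\frac{\gamma_1C^2}{\gamma_1+S^2}=\frac1{1-\kappa(\theta)}.$$

*Step 4: The Loewner matrix.* Let $a:=1+c+\sum_kw_k$ and $m_k:=w_kp_k(1-p_k)>0$. Up to an additive constant,

$$h(z)=az-cz^2-\sum_k\frac{m_k}{z-p_k}.$$

Let $\Lambda$ be the Loewner matrix at points $z_i\in[1,\gamma_i]$. Given $v\in\mathbb R^n$, put $\bar v:=\sum_iv_i$ and $y_k:=\sum_iv_i/(z_i-p_k)$. Then

$$v'\Lambda v=a\bar v^2-2c\bar v\sum_iv_iz_i+\sum_km_ky_k^2.$$

Consider the partial fraction expansion

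$$\frac{\prod_i(z-z_i)}{g(z)}=z-s+\sum_k\frac{d_k}{z-p_k},\qquad s:=\sum_iz_i-\sum_kp_k,\qquad d_k:=\frac{\prod_i(p_k-z_i)}{\dot g(p_k)}.$$

Its left side vanishes at each $z_i$, so $\sum_iv_iz_i=s\bar v-\sum_kd_ky_k$. Substituting this, and completing the square in each $y_k$, gives

$$v'\Lambda v\ge\Big(a-2cs-c^2\sum_k\frac{d_k^2}{m_k}\Big)\bar v^2. \tag{16}$$

Since $z_i\ge1>p_k$, both $s$ and $d_k^2$ increase with every $z_i$. So the bracket in (16) is smallest when $z_i=\gamma_i$ for all $i$, and it remains to evaluate it there.

In that case, $d_k=\omega(p_k)/\dot g(p_k)$, and (14) at $z=p_k$ gives

$$d_k^2=p_k(1-p_k)\nu_k^2\,\frac{\gamma_1-p_k}{p_k+S^2}=\frac{m_k\nu_k}{c}.$$

Comparing coefficients of $z^{2n-1}$ in (14), with the help of (15), gives

$$-1+2\sum_k(\nu_k-p_k)=L-2\sum_i\gamma_i,\qquad\text{that is,}\qquad 2s=L+1-2\sum_k\nu_k.$$

The bracket in (16) therefore equals

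$$1-cL+\sum_k(w_k+c\nu_k)=1-cL\Big(1-\sum_k\frac{\nu_k}{p_k+S^2}\Big)=1-cL\phi=0.$$

Hence, $\Lambda\succeq0$ on the whole box. Its first diagonal entry shows that $\dot h\ge0$ on $[1,\gamma_1]$. ∎
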